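\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{defin}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{On the Exact Approximation Exponents of Distributed Quantization for Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the design of distributed quantizers that classify $N$ training points with error at most a fixed $p<1/2$ while using as few levels as possible. Hanna et al. showed that this task is NP-hard. For their two problems in which one feature reaches the decoder unquantized, we find the exact exponent of the best polynomial-time approximation ratio, assuming $\mathrm{P}\ne\mathrm{NP}$. If a level may consist of about $N^\rho$ intervals, the exponent is $\rho$ for general data and $\min\{\rho,\max\{1-2p,1-\rho\}\}$ for linearly separable data. For general data, hardness persists when rate and error are relaxed together: it is NP-hard to tell whether $N^\epsilon$ levels give error at most $\epsilon$, or $N^{1-\epsilon}$ levels leave error at least $1/2-\epsilon$. For their two problems on grid quantizers, we give a $5N^{1/3}$-approximation and, for $p>0$, conditional hardness within an almost polynomial factor. These results strengthen the earlier hardness theorem and correct some of the exponents stated in it.
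\end{abstract}

\section{Introduction}
When features are measured at separate sensors and classified at a central node, each sensor has to describe its measurement with few bits. A good description keeps what the classifier needs, even if the measurement cannot be reconstructed from it. Hanna, Ezzeldin, Sadjadpour, Fragouli and Diggavi~\cite{HESFD} posed the design of such quantizers from training data as an optimization problem. Their main theorem says that four versions of it are NP-hard and hard to approximate.

The reductions in~\cite{HESFD} ask for every training point to be classified correctly. A designer will normally accept some error, and may hope that this makes the problem easier. We show that the answer depends on the data. For general data, no error tolerance below $1/2$ lowers the approximation exponent. For linearly separable data and unrestricted encoders, a tolerance $p$ lowers it from $1$ to exactly $1-2p$.

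\noindent{\bf Contributions.}
\begin{itemize}
\item With one feature unquantized, we determine the approximation exponent for general and for separable data, at every fixed error below $1/2$ and under every power-law limit on the number of intervals per level (Theorem~\ref{thm:main}).
\item We prove NP-hardness with an essentially maximal gap in rate and error simultaneously, and a counterpart for separable data that is tight at every rate (Theorem~\ref{thm:gap}).
\item We design a quantizer that reaches error $p$ on any separable dataset with $(1-2p+o(1))\log_2N$ bits (Lemma~\ref{lem:hash}).
\item For grid quantizers, we give a $5N^{1/3}$-approximation and a conditional lower bound (Theorem~\ref{thm:grid}). These two bounds do not match.
\end{itemize}
All our algorithms and reductions are deterministic.

\noindent{\bf Paper Organization.} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the problems. Section~\ref{sec:complexity} states the theorems, and Section~\ref{sec:alg} gives the algorithms. The reductions are in the appendices.

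\section{Related Work}\label{sec:related}
{\bf Quantization for classification.} The closest work is~\cite{HESFD}, and we know of no later improvement of its hardness theorem. Remark~\ref{rem:compare} compares the results in detail.

{\bf Coding with side information.} Zero-error coding with decoder side information is a graph coloring problem~\cite{Wit}. Coloring also underlies hardness results for designing communication protocols~\cite{ILO,BEHR}. Our zero-error reduction takes a lexicographic graph product first, a technique due to Chalermsook, Laekhanukit and Nanongkai~\cite{CLN}. At positive error we need a different construction, since a random coloring with constantly many colors already separates the endpoints of most edges.

{\bf Gap amplification.} We start from Chan's theorem on constraint satisfaction~\cite{Chan}. Covering all local views by a few shifted assignments follows~\cite{FK,Chan}, and combining a condenser with an expander walk follows Zuckerman~\cite{Zuc}. We adapt these tools to bound the correlation of a decoder with the labels on a dataset of nearly linear size. Masking information by hard-to-predict bits also appears in Hirahara's hardness proof for learning programs~\cite{Hir}.

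{\bf Comparing two numbers.} For separable data, the decoder has to compare a feature with a threshold. Hashing prefixes is a standard method for this task~\cite{Nis}, and revealing a prefix to the receiver is a standard method for lower bounds~\cite{MNSW}. Srinivasan and Yehudayoff~\cite{SY} used Hilbert-matrix weights to compute the discrepancy of the comparison function, and we use similar weights. Our Lemma~\ref{lem:hilbert} is a discrete entropy form of the classical exponential tail bound for the Hilbert transform~\cite{SW}. Its proof uses partial fractions, a device that goes back to Boole and Loomis.

{\bf Separation by axis-parallel lines.} At zero error, grid design is a rectangle stabbing problem. The total number of lines can be approximated within a factor of $2$~\cite{GIK,CDKW}, which is optimal for general rectangle stabbing~\cite{EGR}. These algorithms do not handle a budget of misclassified points.

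\section{Notation and Problem Formulation}\label{sec:model}
We write $[a:b]$ for the integers from $a$ to $b$, and $H_q$ for entropy in base $q$. A dataset $\mc T$ is a list of $N\ge2$ points with rational coordinates and labels $y\in\{\pm1\}$. Points may repeat. Each feature is encoded separately, and an encoder with $R$ bits has $M=2^R$ \emph{levels}. The decoder can make the pretrained classifier output either label, so we regard it as a map from messages to labels. The loss $\mc L$ is the fraction of misclassified points.

Given a target $p$, let $M^\star$ be the least number of levels for which $\mc L\le p$. We keep the problem names of~\cite{HESFD}.
\begin{itemize}
\item {\bf (P1')} There are two features, and the decoder sees $(\mc E(x_1),x_2)$. Each level of the encoder $\mc E$ is a union of at most $r<N$ intervals.
\item {\bf (P2')} This is (P1') for data whose classes are strictly separated by a line.
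\item {\bf (P3')} There are two features, and each is quantized into at most $M$ intervals.
\item {\bf (P4')} There are three features and the data are linearly separable. The first two features are quantized as in (P3'), and the third receives no bits.
\end{itemize}
We only consider feasible instances; feasibility can be checked with the finest quantizer. Problems (P3') and (P4') are equivalent: drop the third feature in one direction, and set it equal to the label in the other.

\begin{rem}
The constraint in~\cite{HESFD} is $\mc L<p$. For $p>0$ our statements and proofs hold under either convention. The weak inequality lets us include zero error as $p=0$. A single level always gives $\mc L\le1/2$, so we take $p<1/2$.
\end{rem}

\section{On the complexity of approximating an optimal quantization system}\label{sec:complexity}
\subsection{Optimal decoder}
For fixed encoders, the best decoder outputs the majority label among the points that produce the received messages~\cite[Lemma~1]{HESFD}. In particular, splitting a level never increases the loss. An encoder defined on the observed feature values extends to $\mathbb R$ by rounding to the nearest such value. This uses one interval per value, and at most $N$ intervals in total. For $r=N-1$, the restriction on intervals is therefore vacuous.

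\subsection{Exact approximation exponents}
\begin{theorem}\label{thm:main}
Fix rationals $p\in[0,1/2)$ and $\rho\in(0,1]$, and let $r=\lceil N^\rho\rceil-1$. Define
\[
\theta=\begin{cases}\rho&\text{for (P1')},\\
\min\{\rho,\ \max\{1-2p,\ 1-\rho\}\}&\text{for (P2')}.\end{cases}
\]
A feasible quantizer with at most $N^{\theta+o(1)}M^\star$ levels can be found in polynomial time. For every $\epsilon\in(0,\theta)$, approximating $M^\star$ within $N^{\theta-\epsilon}$ is NP-hard.

If $r$ is part of the input, the same holds with $\theta=1$ for (P1') and $\theta=\max\{1-2p,1/2\}$ for (P2').
\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:upper} in Section~\ref{sec:alg}, and the lower bounds are proved in Appendix~\ref{app:main}. For the last statement, use $\min\{r,N/r\}\le\sqrt N$ in Lemma~\ref{lem:upper}, and the lower bounds at $\rho=1$ and $\rho=1/2$.
\end{proof}

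The lower bounds for $p>0$ come from the next theorem. Its NO cases cover all encoders, however many intervals they use.

\begin{theorem}\label{thm:gap}
Let the decoder see $(\mc E(x_1),x_2)$. For every sufficiently small fixed $\epsilon>0$, it is NP-hard to distinguish the following YES and NO cases.
\begin{enumerate}
\item[(a)] General data.

YES: some encoder with at most $N^\epsilon$ levels has $\mc L\le\epsilon$.

NO: every encoder with at most $N^{1-\epsilon}$ levels has $\mc L\ge\frac12-\epsilon$.
\item[(b)] Data separated by the line $x_1=x_2$, for any fixed rational $\kappa\in(0,1]$.

YES: some encoder with at most $N^\epsilon$ levels, and at most $N^\kappa$ intervals in total, has $\mc L\le\frac{1-\kappa}2+\epsilon$.

NO: for every $M$, every encoder with $M$ levels has $\mc L\ge\frac{1-\log_NM}{2}-\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
Appendix~\ref{app:key} builds a bit that a short message reveals in the YES case, but that stays unpredictable in the NO case. Using this bit as the label gives (a). Using it to mask the answer to a comparison gives (b). Both reductions are in Appendix~\ref{app:gap}.
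\end{proof}

\subsection{Grid quantizers}
Almost-ETH~\cite{Man} is the hypothesis that 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-c}})$ for any constant $c>0$.

\begin{theorem}\label{thm:grid}
For (P3') and (P4') the following hold.
\begin{enumerate}
\item[(a)] A feasible quantizer with at most $5N^{1/3}M^\star$ levels can be found in polynomial time, even when $p$ is part of the input.
\item[(b)] Fix a rational $p\in(0,1/2)$ and $\epsilon\in(0,1)$. Under Almost-ETH, no polynomial-time algorithm approximates $M^\star$ within $2^{(\log_2N)^{1-\epsilon}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{sec:gridalg} for (a) and Appendix~\ref{app:grid} for (b).
\end{proof}

\begin{rem}\label{rem:compare}
Theorem~1 of~\cite{HESFD} states, for a fixed error target, hardness within $N^{1-\epsilon}$ for (P1') and (P2'). It also states hardness within $N^{1/2-\epsilon}$ for (P3') and (P4'), assuming the Small Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

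The first reduction there maps a graph with $m$ edges and chromatic number $\chi$ to a zero-error instance with $N=2m\ge\chi(\chi-1)$ and $M^\star=\chi$. It therefore supports only the factor $N^{1/2-\epsilon}$. Theorem~\ref{thm:main} establishes the stated factor for (P1') at every $p<1/2$, and Theorem~\ref{thm:gap}(a) strengthens it. For (P2'), the stated factor holds at zero error and fails for every fixed $p>0$, unless $\mathrm P=\mathrm{NP}$.

The second reduction gives $M^\star=3v-w$, where $v$ is the number of vertices per side of a bipartite graph and $w\le v$ is a biclique size. Its gap is at most $3/2$. By Theorem~\ref{thm:grid}(a), the stated factor $N^{1/2-\epsilon}$ cannot hold under the stated assumptions.
\end{rem}

\section{Polynomial-time quantizers}\label{sec:alg}
\subsection{A quantizer for linearly separable data}
\begin{lem}\label{lem:hash}
For every instance of (P2'), if the limit $r$ is ignored, one can find in polynomial time an encoder that meets the target $p$ using at most
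\[
(1-2p)\log_2N+O\big(\sqrt{\log N}\,\log\log N\big)\quad\text{bits}.
\]
\end{lem}
\begin{proof}
After reflecting the first axis if needed, the label is nondecreasing in $x_1$ for every value of $x_2$. Replace the distinct values of $x_1$, in order, by the odd integers $u=1,3,\dots$. Each value of $x_2$ then has an even threshold $t\in[0:2N]$ with $y=\sgn(u-t)$. Let $B=\lceil\sqrt{\log_2(2N+1)}\rceil$. Write $u$ and $t$ as $B$ blocks of $B$ bits, most significant first, and put $A=\lceil(1-2p)B\rceil+1$. If $A\ge B$, send $u$. This takes at most $AB$ bits and has zero loss.

Otherwise choose, independently and uniformly, a prime $P$ among the first $4B^3$ primes, a cyclic interval $S\subseteq[1:B]$ of length $A$, and a sign $c$. The encoder sends the blocks of $u$ indexed by $S$, and the residues modulo $P$ of all $B$ block prefixes of $u$. The decoder looks for the first index $i$ at which the residues for $u$ and $t$ differ. If there is one and it lies in $S$, the decoder compares the $i$th blocks. In all other cases it outputs $c$.

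Fix a data point, and let $i^\star$ be the first block in which $u$ and $t$ differ. The difference of the corresponding prefixes has fewer than $B^2$ prime factors. Hence the decoder finds $i^\star$ except with probability $1/(4B)$. Its error probability is at most
\[
\frac1{4B}+\frac12\Big(1-\frac AB\Big)\le p-\frac1{4B}.
\]
Some choice of $(P,S,c)$ thus has loss below $p$, and we find it by enumeration. The message has $AB+O(B\log B)$ bits, which gives the bound.
\end{proof}

\subsection{Limiting the number of intervals}
\begin{lem}\label{lem:upper}
For every $r$, (P1') has a polynomial-time approximation with ratio $r$, and (P2') has one with ratio $\min\{r,\ N^{1-2p+o(1)}+N/r\}$.
\end{lem}
\begin{proof}
Giving each interval of an optimal encoder its own level yields a feasible encoder with at most $rM^\star$ single-interval levels. For such encoders the number of errors is a sum over intervals. Dynamic programming over the sorted values of $x_1$ therefore finds the smallest feasible one, which gives ratio $r$.

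For (P2'), also take the encoder of Lemma~\ref{lem:hash}, and split each level into as few groups of at most $r$ observed values as possible. This adds at most $N/r$ levels and makes the encoder feasible. Return the better of the two encoders, and use $M^\star\ge1$.
\end{proof}

\subsection{A grid quantizer}\label{sec:gridalg}
We prove Theorem~\ref{thm:grid}(a). Let $e$ be the permitted number of errors. By trying all $k\in[1:N]$ and keeping the best feasible output, we may assume that $k=M^\star$ is known. We build two grids.

\noindent{\bf First grid.} Consider partitions of the plane into at most $k$ vertical strips, where each strip is cut independently into at most $k$ cells by horizontal segments. Dynamic programming finds the best cuts for each of the $O(N^2)$ possible strips, and then the best sequence of strips. The optimal grid is such a partition, so the result has at most $e$ errors. Extending every segment to a full line gives a feasible grid with at most $k^2$ levels per axis.

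\noindent{\bf Second grid.} Let $s=\lceil\sqrt{N/k}\rceil$. On each axis, sort the points and make the coordinate of every $s$th point a singleton interval. This gives at most $2N/s+1$ intervals, and each non-singleton interval holds fewer than $s$ points.

The common refinement of this grid and an optimal grid has at most $e$ errors. It splits at most $2(k-1)$ of our rows and columns, which together hold at most $2ks$ points. Our grid therefore has at most $e+2ks$ errors.

While more than $e$ errors remain, feasibility implies that the label assigned to some location is a strict minority among the points at that location. Isolating the location costs at most two new levels per axis and removes at least one error. We finish with at most $2N/s+1+4ks\le11\sqrt{Nk}$ levels per axis.

The better of the two grids has ratio at most $\min\{k,11\sqrt{N/k}\}\le(121N)^{1/3}\le5N^{1/3}$.\hfill$\square$

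\section{Conclusions}
With one feature available at the decoder, we determined the approximation exponent of quantizer design for general and for separable data. Tolerating errors lowers the exponent only in the separable case, where the better of two simple quantizers attains it. For grid quantizers at positive error the exponent is at most $1/3$. Its exact value remains open.

\appendices
\section{A bit that is hard to predict}\label{app:key}
\begin{defin}
A \emph{key scheme} consists of finite sets of inputs $\mc U$, seeds $\mc W$ and addresses $\mc J$, together with maps $J:\mc U\times\mc W\to\mc J$ and $K:\mc U\times\mc W\to\{\pm1\}$. We call $K$ the key. For $d:\mc J\to[-1,1]$ and a uniform seed $w$, let
\[
\cor_d(u)=\E_w\big[K(u,w)\,d(J(u,w))\big].
\]
The scheme is \emph{$(C,\eta)$-decodable} if there are maps $\mu:\mc U\to[1:C]$ and $\psi$ such that $\Pr[\psi(\mu(u),J(u,w))\ne K(u,w)]\le\eta$ for uniform $(u,w)$. It is \emph{$(L,\gamma)$-hidden} if, for every $d$, at most $L$ inputs satisfy $|\cor_d(u)|>\gamma$.
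\end{defin}

\begin{lem}\label{lem:key}
For all constants $\delta,\gamma\in(0,1]$ there is a constant $c$ with the following property. Given a 3SAT formula $\varphi$ and an integer $n\ge c\log_2|\varphi|$, one can tabulate in time $2^{O(n)}$ a key scheme with $\mc U=\{0,1\}^n$ and $|\mc W|,|\mc J|\le2^{\delta n}$. The scheme is $(2^{\delta n},\gamma)$-decodable if $\varphi$ is satisfiable, and $(2^{\delta n},\gamma)$-hidden otherwise.
\end{lem}

We use three published results. For $k=2^f-1\ge3$, let $\mc H\subseteq\{\pm1\}^k$ consist of the $k+1$ vectors $((-1)^{\langle a,b\rangle})_{b\in\mathbb F_2^f\setminus\{0\}}$ with $a\in\mathbb F_2^f$. This is a balanced pairwise independent subgroup under coordinatewise multiplication.

\begin{fact}[Chan~\cite{Chan}, $k$-partite form]\label{f:chan}
For each such $k$ and each $\xi>0$, a polynomial-time reduction maps $\varphi$ to disjoint variable sets $V_1,\dots,V_k$ and a list of constraints $e=(v_1,\dots,v_k;b)$, where $v_j\in V_j$ and $b\in\{\pm1\}^k$. For a $\pm1$ assignment $\sigma$, put $\sigma(e)=(b_j\sigma(v_j))_{j}$. If $\varphi$ is satisfiable, some $\sigma$ has $\Pr_e[\sigma(e)\in\mc H]\ge1-\xi$. Otherwise every $\sigma$ has $\Pr_e[\sigma(e)\in\mc H]\le|\mc H|2^{-k}+\xi$.
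\end{fact}

\begin{fact}[Somewhere condensers~\cite{BKSSW,Raz,Zuc}]\label{f:cond}
For all constants $\delta',\beta'>0$ there are polynomial-time maps $\mathrm{Cond}:\{0,1\}^{n'}\to(\{0,1\}^m)^D$, with $D=O(1)$ and $m=\Omega(n')$, as follows. On any source of min-entropy at least $\delta'n'$, the output is $2^{-\Omega(n')}$-close in total variation to a mixture of distributions, each of which has a coordinate of min-entropy at least $(1-\beta')m$.
\end{fact}
This is the form stated in~\cite[Theorem~3.8]{Li}.

\begin{fact}[Margulis--Gabber--Galil; see~\cite{HLW}]\label{f:exp}
For every $a\ge1$ there is an explicit $8$-regular multigraph on $4^a$ vertices whose nontrivial normalized eigenvalues have absolute value at most $5\sqrt2/8<2^{-1/6}$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Put $\beta=\gamma/576$. The constant $c$ is chosen last, so we may assume throughout that $n/\log_2|\varphi|$ is large.

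\noindent{\bf Step 1: Spreading the inputs.} We construct maps $\Gamma_1,\dots,\Gamma_D:\{0,1\}^n\to\{0,1\}^m$, each of which sends the uniform distribution to the uniform distribution, such that
\begin{equation}\label{eq:disp}
|S|\ge2^{\delta n}\quad\Longrightarrow\quad\Big|\bigcup_i\Gamma_i(S)\Big|\ge2^{(1-\beta)m}.
\end{equation}
Let $s=\lfloor\delta n/2\rfloor$, and apply Fact~\ref{f:cond} with $n'=n-s$, $\delta'=\delta/8$ and $\beta'=\beta/2$. Every set $S'$ of size at least $2^{\delta'n'}$ satisfies $|\bigcup_i\mathrm{Cond}_i(S')|\ge2^{(1-\beta)m}$. Indeed, on a uniform element of $S'$, all coordinates lie in this union with probability one. For a smaller union, Fact~\ref{f:cond} bounds that probability by $2^{-\beta m/2}+2^{-\Omega(n')}$.

Taking $|S'|=\lceil2^{\delta'n'}\rceil$ shows that $(1-\beta)m\le\delta n/8+O(1)$, so $m\le s$. For $u=(u',z)\in\{0,1\}^{n'}\times\{0,1\}^s$, define $\Gamma_i(u)=\mathrm{Cond}_i(u')\oplus(z_1,\dots,z_m)$. This is uniform when $u$ is. A set of size at least $2^{\delta n}$ contains at least $2^{\delta n/2}$ elements with a common $z$, which proves~\eqref{eq:disp}.

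Now choose the constant $k$ so large that $g=\lfloor\gamma^2k/16\rfloor$ satisfies
\begin{equation}\label{eq:k}
g\gamma\ge8,\qquad D\log_2(k+1)\le36g\delta.
\end{equation}
Apply Fact~\ref{f:chan} with $\xi=\min\{2^{-k},\gamma/(2D)\}$.

\noindent{\bf Step 2: A base scheme.} The inputs $\mc U_0$ are the pairs $(e,h)$, where $e=(v_1,\dots,v_k;b)$ is a constraint and $h\in\mc H$. The seed is $j\in[1:k]$, the address is $v_j$, and the key is $b_jh_j$.

Suppose that $\varphi$ is satisfiable, and let $\sigma$ be the assignment from Fact~\ref{f:chan}. If $\sigma(e)\in\mc H$, send $\mu=h\sigma(e)\in\mc H$; otherwise send any element of $\mc H$. The address determines $j$, and in the first case $\mu_j\sigma(v_j)=b_jh_j$. The base scheme is thus $(k+1,\xi)$-decodable.

Suppose that $\varphi$ is unsatisfiable. Fix an assignment $\sigma$ and a vector $z\in\{\pm1\}^k$. Multiplying $\sigma$ by $z_j$ on each $V_j$ gives another assignment, so
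\[
\Pr_{e,h}[h\sigma(e)=z]=\frac{\Pr_e[z\sigma(e)\in\mc H]}{|\mc H|}\le2\cdot2^{-k}.
\]
The coordinates of $h\sigma(e)$ sum to $k\cor_\sigma(e,h)$. Hence $\E_u\exp(tk\cor_d(u))\le2\exp(t^2k/2)$ for all real $t$ and all sign-valued $d$. By convexity in $d$, the same holds for all $[-1,1]$-valued $d$. Markov's inequality with $t=\pm\gamma/2$ gives
\begin{equation}\label{eq:base}
\Pr_{u\in\mc U_0}\big[|\cor_d(u)|>\gamma/2\big]\le4\exp(-\gamma^2k/8)\le2^{-g-1}.
\end{equation}

\noindent{\bf Step 3: An expander walk.} Take the least $a$ with $4^a\ge|\mc U_0|$. Map the vertices of the graph in Fact~\ref{f:exp} to $\mc U_0$ as evenly as possible. The image of a uniform vertex then gives each base input at most twice its uniform probability. Let $P$ be the transition matrix of the $6g$th power of the graph. This power has degree $2^{18g}$, and its nontrivial eigenvalues have absolute value at most $2^{-g}$.

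Let $\ell=\lfloor m/(36g)\rfloor\ge m/(72g)$. Since $2a\le m/2$, a string in $\{0,1\}^m$ has enough bits to specify a walk with $\ell$ vertices; unused bits are ignored. The walk yields base inputs $u_1,\dots,u_\ell$. The \emph{walk scheme} on $\{0,1\}^m$ has seed $(i,j)\in[1:\ell]\times[1:k]$. Its key is the base key of $(u_i,j)$. Its address is $i$ together with the base address of $(u_i,j)$.

If $\varphi$ is satisfiable, sending all $\ell$ base messages shows that the walk scheme is $((k+1)^\ell,2\xi)$-decodable.

If $\varphi$ is unsatisfiable, fix $d$. Call a vertex \emph{bad at time $i$} if its base input $u$ has $|\cor_{d(i,\cdot)}(u)|>\gamma/2$. By~\eqref{eq:base}, these vertices have density at most $2^{-g}$. Let $\Pi_i$ be the coordinate projection onto them. For $i<i'$, splitting $P^{i'-i}$ into the averaging operator and a remainder gives $\|\Pi_iP^{i'-i}\Pi_{i'}\|\le2^{-g}+2^{-g}$. A random walk is therefore bad at $t$ prescribed times with probability at most $2^{(1-g)t}$.

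The correlation of a walk is the average of its $\ell$ base correlations. If it exceeds $\gamma$ in absolute value, the walk is bad at more than $\gamma\ell/2$ times. By~\eqref{eq:k}, this has probability at most
\[
2^\ell\,2^{(1-g)\gamma\ell/2}\le2^{-g\gamma\ell/4}\le2^{-2\beta m}.
\]
So the walk scheme is $(2^{(1-2\beta)m},\gamma)$-hidden.

\noindent{\bf Step 4: Multiplying the keys.} On input $u\in\{0,1\}^n$, run the walk scheme on $\Gamma_1(u),\dots,\Gamma_D(u)$ with independent seeds. The final address is the tuple of the $D$ addresses, and the final key is the product of the $D$ keys. The walk scheme has at most $n|\varphi|^{O(1)}$ seeds and addresses. Write $\mc J_1$ for its address set. For $c$ large enough, we have $|\mc W|,|\mc J|\le2^{\delta n}$ and $D|\mc J_1|^{D-1}<2^{\beta m}$.

If $\varphi$ is satisfiable, send the $D$ walk messages and multiply the decoded keys. There are $(k+1)^{\ell D}\le2^{\delta n}$ messages, by~\eqref{eq:k}. Each $\Gamma_i(u)$ is uniform, so the error is at most $2D\xi\le\gamma$.

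If $\varphi$ is unsatisfiable, fix $d:\mc J_1^D\to[-1,1]$. Fixing all arguments of $d$ but one produces at most $D|\mc J_1|^{D-1}$ functions on $\mc J_1$. Let $\mc B\subseteq\{0,1\}^m$ contain the walk inputs whose correlation with at least one of these functions exceeds $\gamma$ in absolute value. By Step~3, $|\mc B|<2^{(1-\beta)m}$.

Suppose $|\cor_d(u)|>\gamma$. For each $i$, some fixing of all seeds but the $i$th keeps the absolute correlation above $\gamma$. This fixes the other keys and addresses, so $\Gamma_i(u)\in\mc B$. Since this holds for every $i$, \eqref{eq:disp} shows that there are fewer than $2^{\delta n}$ such inputs $u$.
\end{proof}

\section{Hardness with a gap in rate and error}\label{app:gap}
We prove Theorem~\ref{thm:gap}. If $\hat y$ is the decoded label of a uniformly chosen data point, then $\E[y\hat y]=1-2\mc L$. We may assume that $|\varphi|$ is large.

\subsection{General data}
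Apply Lemma~\ref{lem:key} with $\delta=\epsilon/4$, $\gamma=\epsilon$ and $n=\Theta(\log|\varphi|)$. Identify inputs and addresses with integers. For each pair $(u,w)$, create the point $(u,J(u,w))$ with label $K(u,w)$. Then $2^n\le N\le2^{(1+\delta)n}$.

Decodability gives the YES case. If the scheme is hidden, each of the $M\le N^{1-\epsilon}$ messages turns the decoder into a function of the address. At most $M2^{\delta n}$ inputs have correlation above $\gamma$ with one of these functions. Thus
\[
1-2\mc L\le\gamma+M2^{(\delta-1)n}\le\epsilon+2^{-\epsilon n/2}\le2\epsilon,
\]
which proves part (a).

\subsection{An entropy bound for comparisons}
For an integer $q\ge3$, let $w_j=\lfloor q/j\rfloor$ and $W_q=\sum_{j\ge1}w_j$. Then $q(\ln q-1)\le W_q\le q(\ln q+1)$. The next lemma is the source of the exponent $1-2p$.

\begin{lem}\label{lem:hilbert}
Let $U\in[0:q-1]$, $Y$ and $S$ be independent, where $Y$ is a uniform sign and $\Pr[S=j]=w_j/W_q$. For every $d:\mathbb Z\to[-1,1]$,
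\[
\E[Y\,d(U-YS)]\le1-H_q(U)+\tau(q),\qquad\tau(q)=\frac{4+\ln(13(1+\ln q))}{\ln q-1}.
\]
\end{lem}
\begin{proof}
The left side is linear in $d$ and involves only arguments in $[-q:2q-1]$. We may therefore take $d=2\cdot\mathbf 1_F-1$ with $F\subseteq[-q:2q-1]$. Put $\Delta_j(u)=\mathbf 1_F(u-j)-\mathbf 1_F(u+j)$. Given $U=u$, the expectation equals $\sum_jw_j\Delta_j(u)/W_q$. Define
\[
\Phi(u)=\prod_{t\in F}\frac{u-t+\frac12}{u-t-\frac12},\qquad\omega_j=\ln\frac{2j+1}{2j-1}\ge\frac1j.
\]
For $u\in[0:q-1]$ we have $\ln|\Phi(u)|=\sum_{j=1}^{2q}\omega_j\Delta_j(u)$. The numbers $q\omega_j-w_j$ are nonnegative, and their sum over $j\le2q$ is $q\ln(4q+1)-W_q\le3q$. Hence
\begin{equation}\label{eq:phi}
\sum_jw_j\Delta_j(u)\le q\big(\ln|\Phi(u)|+3\big).
\end{equation}
The partial fraction expansion of $\Phi$ is
\[
\Phi(u)=1+\sum_{t\in F}\frac{c_t}{u-t-\frac12},\qquad c_t=\prod_{s\in F\setminus\{t\}}\Big(1+\frac1{t-s}\Big).
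\]
Each $c_t$ is nonnegative because $t-s$ is a nonzero integer. Comparing the coefficients of $1/u$ at infinity gives $\sum_tc_t=|F|\le3q$. For each $t$ we have $\sum_{u=0}^{q-1}|u-t-\frac12|^{-1}\le4(1+\ln q)$. It follows that $\sum_{u=0}^{q-1}|\Phi(u)|\le13q(1+\ln q)$. By Jensen's inequality,
\[
\E\ln|\Phi(U)|\le\ln\sum_{u=0}^{q-1}|\Phi(u)|-H_q(U)\ln q\le(1-H_q(U))\ln q+\ln(13(1+\ln q)).
\]
The last expression is nonnegative. Substitute it into~\eqref{eq:phi} and use $q/W_q\le1/(\ln q-1)$.
\end{proof}

\subsection{Linearly separable data}
\noindent{\bf Construction.} Fix an integer $B\ge14/\epsilon$ such that $A=\kappa B$ is an integer. Let $q$ be a power of two that is polynomial in $|\varphi|$ and sufficiently large. Apply Lemma~\ref{lem:key} with $n=A\log_2q$, $\delta=1/A$ and $\gamma=\epsilon/2$. The inputs are now $[0:q-1]^A$, and $|\mc W|,|\mc J|\le q$. The scheme is $(q,\gamma)$-decodable if $\varphi$ is satisfiable, and $(q,\gamma)$-hidden otherwise.

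Draw independently a uniform $X\in[0:q-1]^B$, a uniform $I\in[1:B]$, a uniform seed $w$, and $Y,S$ as in Lemma~\ref{lem:hilbert}. Write $J=J(X_{\le A},w)$ and $K=K(X_{\le A},w)$, and set
\[
T=X_I-YS,\qquad\Psi=\begin{cases}YK&\text{if }I\le A,\\1&\text{if }I>A.\end{cases}
\]
The \emph{tag} is $(I,X_{<I},T,J,\Psi)$. Let $\nu$ assign distinct, equally spaced rationals in $(0,1)$ to the possible tags. The data point has label $Y$ and features
\[
x_1=\sum_{i=1}^BX_iq^{B-i},\qquad x_2=\sum_{i<I}X_iq^{B-i}+Tq^{B-I}+\nu(\text{tag}).
\]
Thus $x_1$ is equivalent to $X$, and $x_2$ is equivalent to the tag. Moreover,
\[
x_1-x_2=YSq^{B-I}+\sum_{i>I}X_iq^{B-i}-\nu(\text{tag})
\]
has the sign of $Y$, so the line $x_1=x_2$ separates the data. Listing each outcome $(X,I,w,Y,S)$ exactly $\lfloor q/S\rfloor$ times realizes this distribution as a dataset. Its size $N=2BW_q|\mc W|q^B$ satisfies $q^B\le N\le q^{B+3}$.

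\noindent{\bf YES case.} Send $\mu(X_{\le A})$. This uses at most $q\le N^\epsilon$ levels and at most $q^A\le N^\kappa$ intervals. If $I\le A$, output $\Psi\cdot\psi(\mu(X_{\le A}),J)$; otherwise output $+1$. The loss is at most $\gamma+(1-\kappa)/2$.

\noindent{\bf NO case.} Fix an encoder $\mc E$ with $M$ levels, viewed as a function of $X$, and a decoder. The claim is trivial for $M>N$, so let $M\le N$. When $I=i$, write the decoder's output as
\[
\hat y=d^0_i(\mc E(X),X_{<i},T,J)+\Psi\,d^1_i(\mc E(X),X_{<i},T,J).
\]
Here $d_i^0$ and $d_i^1$ take values in $[-1,1]$, and $d_i^1=0$ for $i>A$. Then $Y\hat y=Yd_i^0+Kd_i^1$.

We first find where the second term can be useful. For a message $z$, an index $i\le A$ and a prefix $v\in[0:q-1]^{i-1}$, let
\[
\Lambda(z,i,v)=\bigcup_{t\in[-q:2q-1]}\big\{u:\ |\cor_{d_i^1(z,v,t,\cdot)}(u)|>\gamma\big\}.
\]
Since the scheme is hidden, this list has at most $3q^2$ elements. Let $a=a(X)$ be the least $i\le A$ with $X_{\le A}\in\Lambda(\mc E(X),i,X_{<i})$, and put $a=A+1$ if there is none. Let $Z=(\mc E(X),a,J)$, and let $F_i$ be the event $a\le i\le A$.

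Let the random variable $h_i$ be the base-$q$ entropy of $X_i$ given the realized value of $(Z,X_{<i})$. By the chain rule,
\begin{equation}\label{eq:chain1}
\sum_{i=1}^B(1-\E h_i)=B-H_q(X\mid Z)\le H_q(Z)\le\log_q\big(M(A+1)q\big).
\end{equation}
For any value of $Z$ with $a\le A$, the prefix $X_{<a}$ confines $(X_a,\dots,X_A)$ to at most $3q^2$ values. Applying the chain rule for each such value of $Z$ gives
\begin{equation}\label{eq:chain2}
\sum_{i=1}^B\E[\mathbf 1_{F_i}h_i]\le\log_q(3q^2).
\end{equation}

Now condition on $I=i$, which does not change the law of $(X,w,Y,S)$. We bound three contributions to $\E[Y\hat y]$.
\begin{itemize}
\item On $F_i$, we use $Y\hat y\le1=(1-h_i)+h_i$.
\item Outside $F_i$, either $d_i^1=0$ or $X_{\le A}\notin\Lambda(\mc E(X),i,X_{<i})$. Fixing $(X,Y,S)$ and averaging over $w$ gives $\E[\mathbf 1_{F_i^c}Kd_i^1]\le\gamma$.
\item The pair $(Z,X_{<i})$ determines whether $F_i$ occurs, and it fixes every argument of $d_i^0$ except $T$. Since $(Y,S)$ is independent of $(X,w)$, Lemma~\ref{lem:hilbert} applies conditionally on this pair. It gives $\E[\mathbf 1_{F_i^c}Yd_i^0]\le\E[\mathbf 1_{F_i^c}(1-h_i)]+\tau(q)$.
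\end{itemize}
Together these yield
\[
\E[Y\hat y\mid I=i]\le1-\E h_i+\E[\mathbf 1_{F_i}h_i]+\gamma+\tau(q).
\]
Average over $i$, and use \eqref{eq:chain1}, \eqref{eq:chain2}, $q\ge3(A+1)$ and $M\le N\le q^{B+3}$. We obtain
\[
1-2\mc L\le\frac{\log_qM+4}B+\gamma+\tau(q)\le\log_NM+\frac7B+\gamma+\tau(q).
\]
Since $\tau(q)\to0$, this is at most $\log_NM+2\epsilon$ for large $q$. This proves part (b).\hfill$\square$

\section{Hardness of approximation for (P1') and (P2')}\label{app:main}
We prove the lower bounds in Theorem~\ref{thm:main}. Each reduction starts from a dataset of size $N_0$ and repeats every point equally often, which changes no loss. Given $\kappa\in(0,1]$, let $N$ be the least multiple of $N_0$ with $N^\rho>N_0^\kappa$. Then
\begin{equation}\label{eq:rep}
r\ge\lfloor N_0^\kappa\rfloor,\qquad N\le2N_0^{\max\{1,\kappa/\rho\}}.
\end{equation}
In particular, every encoder with at most $N_0^\kappa$ intervals obeys the limit $r$. Below, $\eta>0$ is a rational that is small in terms of $p$, $\rho$ and $\epsilon$.

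\subsection{Zero error}
Zuckerman~\cite{Zuc} proved that the chromatic number $\chi(G)$ of an $n$-vertex graph is NP-hard to approximate within $n^{1-c}$, for every $c>0$. Let $G$ have vertex set $[0:n-1]$ and at least one edge, and fix an integer $B\ge4/\epsilon$. For each $X\in[0:n-1]^B$, each $i\in[1:B]$ and each neighbor $v$ of $X_i$, create a point with label $\sgn(X_i-v)$ and features
\[
x_1=\sum_jX_jn^{B-j},\qquad x_2=\sum_{j<i}X_jn^{B-j}+\max\{X_i,v\}\,n^{B-i}-\nu\big(i,X_{<i},\{X_i,v\}\big).
\]
Here $\nu$ is again injective with values in $(0,1)$. The line $x_1=x_2$ separates the data, and $N_0\le Bn^{B+1}$.

Two strings occur with a common $x_2$ and opposite labels exactly when their first differing entries are adjacent in $G$. Zero-loss encoders are therefore the proper colorings of the $B$th lexicographic power $G^B$. After repetition with $\kappa=1$, we have $M^\star=\chi(G^B)$.

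The fractional chromatic number $\chi_f$ is multiplicative under lexicographic products, and $\chi_f(G)\le\chi(G)\le(1+\ln n)\chi_f(G)$; see~\cite{SU}. Hence
\[
\chi(G)/(1+\ln n)\le(M^\star)^{1/B}\le\chi(G).
\]
By~\eqref{eq:rep}, $N^{\rho-\epsilon}\le2N_0^{1-\epsilon}$. Approximating $M^\star$ within this factor approximates $\chi(G)$ within $O(n^{1-3\epsilon/4}\ln n)$, which is NP-hard. This settles both problems at $p=0$, where $\theta=\rho$.

\subsection{Positive error for (P1')}
Apply Theorem~\ref{thm:gap}(a) with parameter $\eta<\min\{p,1/2-p\}$, and repeat the points with $\kappa=1$. In the YES case $M^\star\le N_0^\eta$, and in the NO case $M^\star>N_0^{1-\eta}$. The ratio is at least $(N/2)^{\rho(1-2\eta)}$, which exceeds $N^{\rho-\epsilon}$ for large $N$.

\subsection{Positive error for (P2')}
The exponent $\theta$ is the larger of $\min\{\rho,1-2p\}$ and $\min\{\rho,1-\rho\}$. We give one reduction for each.

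\noindent{\bf The exponent $\min\{\rho,1-2p\}$.} Apply Theorem~\ref{thm:gap}(b) with parameter $\eta\le p/2$ and $\kappa=1-2p+4\eta$. Repeat the points with the same $\kappa$. The YES encoder has loss at most $p-\eta$ and obeys the limit $r$, so $M^\star\le N_0^\eta$. In the NO case, loss at most $p$ requires at least $N_0^{1-2p-2\eta}$ levels. By~\eqref{eq:rep}, the ratio is at least $N/2$ raised to the power
\[
\frac{1-2p-3\eta}{\max\{1,\kappa/\rho\}}.
\]
This tends to $\min\{\rho,1-2p\}$ as $\eta\to0$.

\noindent{\bf The exponent $\lambda=\min\{\rho,1-\rho\}$.} Assume $\rho<1$. We add points that use up almost all of the error budget. Apply Theorem~\ref{thm:gap}(b) with parameter $\eta<p/2$ and $\kappa=1$, and call the resulting dataset the \emph{core}. In the YES case, $N_0^\eta$ levels give core loss at most $\eta$. In the NO case, any encoder with at most $N_0^{1-8\eta}$ levels has core loss at least $3\eta$.

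Define the rational $\alpha\in(0,1)$ by $\alpha/2+2\eta(1-\alpha)=p$. Choose $N=O(N_0^{1/\lambda})$ such that $N^\lambda>N_0$, $\alpha N$ is an even integer, and $(1-\alpha)N$ is a multiple of $N_0$. Then $r\ge N_0$. Repeat the core to obtain $(1-\alpha)N$ points. Let $\Delta$ exceed all core coordinates. For each $j\in[1:\alpha N/2]$, add the pair of points $(\Delta+3j\pm1,\ \Delta+3j)$ with labels $\pm1$. The data remain separated by $x_1=x_2$.

In the YES case, extend the last interval of the core encoder over the new points. The loss is at most $\alpha/2+\eta(1-\alpha)<p$, so $M^\star\le N_0^\eta$.

In the NO case, consider an encoder with $M\le N_0^{1-8\eta}$ levels that obeys the limit $r$. It has at most $Mr\le N^{\lambda(1-8\eta)+\rho}=o(N)$ intervals, so it separates only $o(N)$ of the new pairs. Every other pair contributes one error. The loss is at least $\alpha/2-o(1)+3\eta(1-\alpha)>p$.

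The ratio between the two cases is thus at least $N_0^{1-9\eta}=\Omega(N^{\lambda(1-9\eta)})$. This completes the proof of Theorem~\ref{thm:main}.\hfill$\square$

\section{Hardness of approximation for (P3') and (P4')}\label{app:grid}
We prove Theorem~\ref{thm:grid}(b). Fix $\epsilon'\in(0,\epsilon)$ and put $\zeta=2^{-(\log_2n)^{1-\epsilon'}}$. Manurangsi~\cite[Theorem~1]{Man} proved the following under Almost-ETH. Given an $n$-vertex graph and an integer $k$, no polynomial-time algorithm can tell whether the graph has a $k$-clique, or all its $k$-vertex subgraphs have at most $\zeta\binom k2$ edges. We may assume that $k\ge2$ and that the graph has at least $\binom k2$ edges.

Number the vertices $1,\dots,n$. For each ordered pair $(u,v)$ of adjacent vertices, create the four points $(4u+s,4v+t)$ with $s,t\in\{\pm1\}$ and label $st$. Let $N_0$ be the number of points, and put $e_0=N_0/2-2k(k-1)\ge0$.

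Suppose there is a $k$-clique. Cut both axes at $4u-2$, $4u$ and $4u+2$ for each clique vertex $u$. This isolates $4k(k-1)$ points, so $3k+1$ levels give at most $e_0$ errors.

Now suppose all $k$-vertex subgraphs are sparse, and consider a grid with $M$ levels. Let $S_1$ and $S_2$ be the sets of vertices $u$ for which the first and second encoder, respectively, separate $4u-1$ from $4u+1$. Each set has fewer than $M$ elements. The number of errors is
\[
\frac{N_0}2-\frac12\sum_{\text{cells}}\big|\text{sum of the labels in the cell}\big|.
\]
The four points of $(u,v)$ contribute zero to every cell sum unless $(u,v)\in S_1\times S_2$. Reaching $e_0$ errors therefore requires at least $k(k-1)$ adjacent pairs in $S_1\times S_2$. In that case $|S_1\cup S_2|\ge k$, and by averaging this set has edge density at most $\zeta$. Hence $k(k-1)\le\zeta(2M)^2$.

It remains to turn the budget $e_0$ into the fixed target $p$. Choose the least integer $a\ge0$ with $p(N_0+2a)\le e_0+a$, and then the least integer $b\ge0$ with $p(N_0+2a+b)>e_0+a$. At one location beyond all the others, place $a$ negative and $a+b$ positive points. Now $N=O(N_0)$ and $e_0+a<pN<e_0+a+1$. The new points always cause at least $a$ errors, and exactly $a$ once an extra cut isolates them.

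Thus $M^\star\le3k+2$ in the first case, and $M^\star\ge(k-1)/(2\sqrt\zeta)$ in the second. The ratio is at least $1/(16\sqrt\zeta)$. Since $N=O(n^2)$, this exceeds $2^{(\log_2N)^{1-\epsilon}}$ for large $n$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{HESFD} O. A. Hanna, Y. H. Ezzeldin, T. Sadjadpour, C. Fragouli, and S. Diggavi, ``On distributed quantization for classification,'' arXiv:1911.00216, 2019.
\bibitem{Wit} H. S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
\bibitem{ILO} R. Ilango, B. Loff, and I. C. Oliveira, ``NP-hardness of circuit minimization for multi-output functions,'' in \emph{Proc. CCC}, 2020.
\bibitem{BEHR} M. Bedaywi, S. Emmons, N. Haghtalab, and S. Russell, ``Computationally efficient collaborative communication via regularity-based coarsening,'' arXiv:2608.05327, 2026.
\bibitem{CLN} P. Chalermsook, B. Laekhanukit, and D. Nanongkai, ``Pre-reduction graph products: Hardnesses of properly learning DFAs and approximating EDP on DAGs,'' in \emph{Proc. FOCS}, 2014.
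\bibitem{Chan} S. O. Chan, ``Approximation resistance from pairwise-independent subgroups,'' \emph{J. ACM}, vol.~63, no.~3, 2016.
\bibitem{FK} U. Feige and J. Kilian, ``Zero knowledge and the chromatic number,'' \emph{J. Comput. Syst. Sci.}, vol.~57, 1998.
\bibitem{Zuc} D. Zuckerman, ``Linear degree extractors and the inapproximability of Max Clique and Chromatic Number,'' \emph{Theory of Computing}, vol.~3, pp.~103--128, 2007.
\bibitem{Hir} S. Hirahara, ``NP-hardness of learning programs and partial MCSP,'' in \emph{Proc. FOCS}, 2022.
\bibitem{Nis} N. Nisan, ``The communication complexity of threshold gates,'' in \emph{Combinatorics, Paul Erd\H{o}s is Eighty}, 1993.
\bibitem{MNSW} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol.~57, 1998.
\bibitem{SY} S. Srinivasan and A. Yehudayoff, ``The discrepancy of greater-than,'' arXiv:2309.08703, 2023.
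\bibitem{SW} E. M. Stein and G. Weiss, ``An extension of a theorem of Marcinkiewicz and some of its applications,'' \emph{J. Math. Mech.}, vol.~8, 1959.
\bibitem{GIK} D. R. Gaur, T. Ibaraki, and R. Krishnamurti, ``Constant ratio approximation algorithms for the rectangle stabbing problem and the rectilinear partitioning problem,'' \emph{J. Algorithms}, vol.~43, 2002.
\bibitem{CDKW} G. C\u{a}linescu, A. Dumitrescu, H. Karloff, and P.-J. Wan, ``Separating points by axis-parallel lines,'' \emph{Int. J. Comput. Geom. Appl.}, vol.~15, 2005.
\bibitem{EGR} K. Elbassioni, R. Gajjala, and S. Ray, ``Tight approximation thresholds for geometric stabbing,'' arXiv:2607.28062, 2026.
\bibitem{Man} P. Manurangsi, ``Almost-polynomial ratio Almost-ETH-hardness of approximating densest $k$-subgraph,'' arXiv:1611.05991, version of October 2026.
\bibitem{BKSSW} B. Barak, G. Kindler, R. Shaltiel, B. Sudakov, and A. Wigderson, ``Simulating independence: New constructions of condensers, Ramsey graphs, dispersers, and extractors,'' in \emph{Proc. STOC}, 2005.
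\bibitem{Raz} R. Raz, ``Extractors with weak random seeds,'' in \emph{Proc. STOC}, 2005.
\bibitem{Li} X. Li, ``Non-malleable extractors, two-source extractors and privacy amplification,'' arXiv:1112.1045, 2011.
\bibitem{HLW} S. Hoory, N. Linial, and A. Wigderson, ``Expander graphs and their applications,'' \emph{Bull. Amer. Math. Soc.}, vol.~43, 2006, Section~8.
\bibitem{SU} E. R. Scheinerman and D. H. Ullman, \emph{Fractional Graph Theory}. Wiley, 1997.
\end{thebibliography}
\end{document}
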